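# THE COMMUNICATION COMPLEXITY OF PERSONALIZED FEDERATED LEARNING BASED ON TARGET INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In target interpolation, each of $m$ users seeks the minimizer of a weighted average of its own loss and the global loss. Users cannot evaluate the global loss, so the method `pFedGT` replaces it by a surrogate. This paper determines the cost of solving the original problem for least-squares losses in dimension $d$. For any fixed personalization weight in $(0,1)$, fixed accuracy, and $m\ge d^{2/3}$, an average of $\tilde\Theta(d^{4/3})$ bits per user is necessary and sufficient. The algorithm needs no bound on heterogeneity and depends only polylogarithmically on the condition number. The lower bound holds for every randomized interactive protocol, with no restriction on messages, rounds or local computation. It holds even if the global model is known and users want only half of their personalization gain. For $m\ge d$ we also determine the dependence on the weight and the accuracy, and show that a server that only broadcasts must send $\Omega(d^2)$ bits. The main tool is a new structure theorem that relates two-party communication over the reals to matrix–vector queries.

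## 1 INTRODUCTION

Federated Learning (FL) trains one model from data held by many users. Personalized Federated Learning (PFL) gives each user a model of its own, while still drawing on everyone's data. A direct way to do this is to let each user minimize a weighted average of its local loss and the global loss. Anonymous (n.d.) calls this *target interpolation* and reports that it can outperform both local training and conventional FL.

The obstacle is communication. There are now $m$ optimization problems, and each involves all the data. Anonymous (n.d.) therefore replaces the other users' losses by quadratic surrogates with Hessian $\mu I$. The resulting method, `pFedGT`, exchanges $O(d)$ numbers per user per round. With enough regularization it converges linearly to the Nash equilibrium of a game, but this equilibrium need not be close to the interpolated targets. This leaves open whether the targets themselves can be reached at a comparable cost.

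For least squares with many users, both endpoints of the interpolation are cheap. Local training needs no communication, and the global model needs $\tilde O(d)$ bits per user (Ghadiri et al., 2024). In between, sending everyone the global Hessian solves the problem with $\tilde O(d^2)$ bits per user. In this paper, we show that the optimal exponent is $4/3$.

**Contributions**:

- We give an algorithm, `pFedTP`, that solves all $m$ problems with $\tilde O(md^{4/3}+d^2)$ bits at fixed weight and accuracy.
- We prove that every protocol needs $\Omega(md^{4/3}/\log d)$ bits when $m\ge d^{2/3}$. With many users, target interpolation is thus polynomially more expensive than both of its endpoints.
- For $m\ge d$, we determine the joint dependence on weight and accuracy. We also prove that the broadcast architecture of `pFedGT` cannot improve on sending a full Hessian.
- We prove a structure theorem for protocols on real matrices $R,S\in\mathbb R^{2n\times r}$. At fine scales, a $B$-bit protocol is a mixture of tests that each see only $O((1+B/n)\log n)$ matrix–vector products with $R^\top S$ and its transpose.

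## 2 RELATED WORK

### 2.1 Personalized Federated Learning

Weighted combinations of losses were analyzed statistically by Ben-David et al. (2010), and in PFL by Mansour et al. (2020) under the name data interpolation. Even et al. (2022) observe that solving every user's weighted problem separately has a per-user cost that grows with the number of collaborators. Deng et al. (2023) solve these problems by passing each model through all users, which costs $md$ numbers per user per epoch. Hanzely et al. (2020) give optimal round complexities for a different objective, which penalizes distances between models, within a class of algorithms restricted to linear spans.

### 2.2 Communication complexity in optimization and linear algebra

The bit complexity of convex optimization was introduced by Tsitsiklis & Luo (1987). A single least-squares problem costs $\tilde\Theta(md+d^2)$ bits (Vempala et al., 2020; Ghadiri et al., 2024). These are the closest earlier results.

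Our algorithm combines known tools. Its first stage is a Gaussian version of the distributed spectral approximation of Ghadiri et al. (2024), with the decreasing regularization of Kapralov et al. (2014). Its second stage follows Spielman & Woo (2009), who showed that a preconditioned system of trace $\tau$ can be solved in $\tilde O(\tau^{1/3})$ iterations. We add the observation that target interpolation bounds the average trace automatically.

The lower bound is the main novelty. Linear lower bounds on matrix–vector queries are known for polynomially conditioned matrices (Braverman et al., 2020; Childs, 2026), but they do not constrain arbitrary messages. Communication bounds for singularity and subspace intersection are known over finite fields (Sun & Wang, 2012; Sherstov & Storozhenko, 2024), and for exact singularity over the integers (Wang, 2026). These results do not give the quantitative gap in the least singular value that we need.

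Our structure theorem is modeled on the Boolean theorem of Göös et al. (2016), and its first step adapts their decomposition into dense pieces. Conditioning on complementary halves of the two inputs goes back to Razborov (1992). The passage from $m$ users to two parties uses the symmetrization of Phillips et al. (2012).

## 3 ALGORITHM

### 3.1 Problem formulation

User $j$ holds the loss $f_j(w)=\frac12w^\top A_jw-b_j^\top w$ on $\mathbb R^d$. Given $\gamma\in(0,1)$, the problem of user $i$ is

$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad F_i(w):=\gamma f_i(w)+(1-\gamma)\frac1m\sum_{j=1}^mf_j(w).\tag{1}$$

Let $\bar A,\bar b$ be the averages of the $A_j,b_j$, and put

$$t=\frac{\gamma}{1-\gamma},\qquad M_i=\bar A+tA_i,\qquad \tilde b_i=\bar b+tb_i .$$

The minimizer is $w_i^\star=M_i^{-1}\tilde b_i$. A model $w_i$ is *$\varepsilon$-accurate* if $F_i(w_i)-F_i(w_i^\star)\le\varepsilon\,(F_i(0)-F_i(w_i^\star))$. With $\|w\|_M^2=w^\top Mw$, this reads

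$$\|w_i-w_i^\star\|_{M_i}^2\le\varepsilon\|w_i^\star\|_{M_i}^2.\tag{2}$$

Each user has a private link to a server, which holds no data. Public randomness and local computation are free. The bits already sent on a link, together with the public randomness, determine who speaks next on it and whether it has closed. The *cost* of a protocol is the worst-case total number of bits on all links.

A protocol *succeeds* if, on every admissible input, with probability at least $0.99$ all users output $\varepsilon$-accurate models. We write $\mathrm{CC}$ for the least cost of a successful protocol.

### 3.2 Proposed algorithm: pFedTP

The method, trace preconditioning, rests on the identity

$$\frac1m\sum_{i=1}^m\operatorname{tr}(\bar A^{-1}A_i)=d.\tag{3}$$

A typical user therefore has $O(td/s)$ directions in which $tA_i$ exceeds $s\bar A$. Once the server knows these directions, the remaining condition number is $O(s)$, and about $\sqrt s$ accelerated steps suffice. The choice $s=(td)^{2/3}$ balances the two costs.

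Let $\Lambda=\lceil C\log(md\kappa(1+t)/\varepsilon)\rceil$, where $C$ is a large constant and $\kappa$ is defined in Assumption 1 below. Each $g$ denotes a fresh standard Gaussian vector. We use three primitives.

- **Trace$(H)$.** The server sends $\Lambda$ vectors $z=H^{-1/2}g$. User $j$ returns the average $\hat\tau_j$ of $z^\top A_jz$.
- **Sketch$(k)$.** User $j$ uploads $k$ vectors $z=A_j^{1/2}g$. The server forms the average $\hat A_j$ of $zz^\top$.
- **Aggregate$(H,\delta)$.** Run Trace$(H)$ and put $k_j=\lceil1+\Lambda^4\hat\tau_j/(m\delta^2)\rceil$. User $j$ runs Sketch$(k_j)$, or uploads $\hat A_j=A_j$ if $k_j>d$. The result is $\frac1m\sum_j\hat A_j$.

**Algorithm 1** `pFedTP`

1. Users upload $b_j$ and receive $\sum_jb_j$. The server sets $\lambda=\kappa$ and $H=\lambda I$.
2. While $\lambda>1/\kappa$: set $\lambda\leftarrow\lambda/2$ and $H\leftarrow\lambda I+\text{Aggregate}(H,1/2)$.
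3. Set $H\leftarrow\text{Aggregate}(H,\sqrt\varepsilon/10)$.
4. Each user, in parallel, runs ClientUpdate with the server.

**Algorithm 2** ClientUpdate for user $i$

1. If $\tilde b_i=0$, output $0$. Otherwise run Trace$(H)$ and set $s_i=(1+t\hat\tau_i)^{2/3}$.
2. Run Sketch$(\lceil\Lambda^4\sqrt{s_i}\rceil)$. The server sets $Q=\frac23\big(H+\frac t{s_i}\hat A_i\big)$.
3. Set $\alpha=4/(\sqrt{3s_i}+1)^2$, $\varrho=(\sqrt{3s_i}-1)/(\sqrt{3s_i}+1)$ and $w^0=w^{-1}=0$.
4. For $k=0,\dots,\lceil\Lambda\sqrt{s_i}\rceil$: the user sends $y^k=\tilde b_i/\|\tilde b_i\|-tA_iw^k$, and the server returns
$$w^{k+1}=w^k+\alpha Q^{-1}(y^k-Hw^k)+\varrho^2(w^k-w^{k-1}).$$
5. Output the last iterate multiplied by $\|\tilde b_i\|$.

Step 4 is the heavy-ball method (Polyak, 1964). Transmitted real numbers are rounded to $O(\Lambda)$ bits. The matrix $H$ is never transmitted.

## 4 ANALYSIS

The admissible inputs are described by two assumptions, which only limit numerical range and precision. The parameter $\kappa\ge1$ is known to all parties.

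**Assumption 1.** $0\preceq A_j\preceq\kappa I$ for all $j$, and $\bar A\succeq\kappa^{-1}I$.

**Assumption 2.** Each $b_j$ has integer entries of magnitude at most $\kappa$.

Throughout, $0<\varepsilon\le1/2$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\Lambda$.

**Theorem 1.** Under Assumptions 1 and 2, `pFedTP` succeeds at cost
$$\tilde O\big(md+md\,(td)^{1/3}+d^2\min\{m,1/\varepsilon\}\big).$$

**Theorem 2.** Let $m\ge2$, $d\ge C$, $\kappa\ge d^C$, and $\rho=\min\{(td)^{1/3},(tm)^{1/2},\sqrt d/\log d\}$. If $\rho\ge C\log d$, then
$$\mathrm{CC}\ge c\,\frac{md\rho}{\log d}.$$

**Theorem 3.** Let $m\ge d\ge C$ and $\kappa\ge d^C$. Then $\mathrm{CC}\ge c\,(md+d^2\min\{m,1/\varepsilon\})$. Moreover, if $\varepsilon\le c$ and users receive only a common broadcast, then a successful protocol must broadcast at least $cd^2$ bits, however much the users upload.

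**Corollary 1.** Let $d\ge C$ and $\kappa\ge d^C$. If $m\ge d$ and $t\le\sqrt d$, then
$$\boxed{\ \mathrm{CC}=\tilde\Theta\Big(md+\Big(\frac{\gamma}{1-\gamma}\Big)^{1/3}md^{4/3}+d^2\min\{m,1/\varepsilon\}\Big).\ }$$
For fixed $\gamma$ and $\varepsilon$, we have $\mathrm{CC}=\tilde\Theta(md^{4/3})$ whenever $m\ge d^{2/3}$.

Indeed, in the first case $\rho\ge(td)^{1/3}/\log d$ whenever $td\ge1$. So either Theorem 2 gives the middle term, or that term is $\tilde O(md)$. In the second case $\rho=\Theta(d^{1/3})$ and $d^2\le md^{4/3}$.

Theorem 2 rests on the following structure theorem. Let $R,S\in\mathbb R^{2n\times r}$ be independent standard Gaussian matrices. Let $E_1,E_2$ be independent $r\times r$ noise matrices, whose entries are independent sums of $n$ independent uniform variables on $[-n^{-221},n^{-221}]$. Put
$$X=R^\top S+E_1+E_2 .$$
For a set $U$ of pairs $(R,S)$, let $p_U$ be the density of the measure $\Pr[(R,S)\in U,\ X\in\cdot\,]$. A *rectangle* is a product of two measurable sets. We write $P_Z$ for the orthogonal projection onto $Z$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

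**Theorem 4.** Let $n\ge C$ and $n\ge Cr^2\log^2n$. Let $U$ be a disjoint union of at most $2^B$ rectangles. Then $p_U=p_0+\sum_\omega p_\omega$ is a finite sum of nonnegative functions with the following properties. Each $\omega$ has a number $e_\omega\ge0$ and subspaces $Z,Y\subseteq\mathbb R^r$ of dimension at most $C(1+B/n)\log n$ such that, for every $K\in\mathbb R^{r\times r}$,
$$p_\omega(K+D)\ge\tfrac12p_\omega(K)-e_\omega\qquad\text{if }D=P_{Z^\perp}DP_{Y^\perp}\text{ and }\|D\|_*\le n^{-206}.\tag{4}$$
The errors satisfy $\sup p_0+\sum_\omega e_\omega\le\exp(-cn/\log n)$.

All proofs are in Appendix A.

**Remark 1.** Every hard instance has $\bar b=0$. The exact global model is then the origin and is known to everyone, so the bounds measure the cost of personalization alone. They extend to any class of losses that contains these quadratics. By Theorem 3, a method that broadcasts $\tilde O(d)$ bits per round, as `pFedGT` does, needs $\tilde\Omega(d)$ rounds to reach a small constant accuracy in (1).

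## 5 CONCLUSION

For least squares with many users, target interpolation costs $\tilde\Theta(d^{4/3})$ bits per user on average, and attaining this cost requires individual replies from the server. The exponent comes from the fact that the global loss is the average of the users' own losses. We have not determined the complexity for general convex losses, for few users, or for $t>\sqrt d$. The algorithm carries no formal privacy guarantee, and the exponent in $\kappa\ge d^C$ has not been optimized.

## REFERENCES

Anonymous. A game-theoretic approach to personalized federated learning based on target interpolation. Manuscript, n.d.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

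A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. *arXiv:2609.05679*, 2026.

Y. Deng, M. M. Kamani, P. Mahdavinia, and M. Mahdavi. Distributed personalized empirical risk minimization. In *NeurIPS*, 2023.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

M. Even, L. Massoulié, and K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. *arXiv:2201.13097*, 2022.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *STOC*, 2024.

M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.

F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. In *NeurIPS*, 2020.

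M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014.

Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh. Three approaches for personalization with applications to federated learning. *arXiv:2002.10619*, 2020.

J. M. Phillips, E. Verbin, and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. In *SODA*, 2012.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

A. A. Sherstov and A. A. Storozhenko. The communication complexity of approximating matrix rank. *arXiv:2410.20094*, 2024.

D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. *arXiv:0903.2816*, 2009.

X. Sun and C. Wang. Randomized communication complexity for linear algebra problems over finite fields. In *STACS*, 2012.

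J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In *SODA*, 2020.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. *arXiv:1011.3027*, 2010.

C. Wang. Communication complexity of integer matrix singularity. *arXiv:2610.33521*, 2026.

# APPENDIX

## A COMPLETE PROOF OF THE RESULTS

We use four standard facts.

**Proposition 1** (Vershynin, 2010; Edelman, 1988). An $a\times b$ standard Gaussian matrix $\Gamma$ satisfies $\Pr[\|\Gamma\|>\sqrt a+\sqrt b+x]\le e^{-x^2/2}$. If $a=b\to\infty$, then $\Pr[a\,\sigma_{\min}(\Gamma)^2\le x]\to1-e^{-x/2-\sqrt x}$. At least half of all $p\times p$ sign matrices have norm at most $C_1\sqrt p$, for an absolute constant $C_1$.

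**Proposition 2** (Paley–Zygmund). For fixed vectors $v_j$ and independent uniform signs or standard Gaussians $\xi_j$, we have $\Pr[\|\sum\xi_jv_j\|^2\ge\frac12\sum\|v_j\|^2]\ge\frac1{12}$.

**Proposition 3** (Tropp, 2012). Let $T_k$ be independent centered symmetric $d\times d$ matrices with $\|T_k\|\le a$ and $\|\sum\mathbb ET_k^2\|\le v$. Then $\Pr[\|\sum T_k\|\ge x]\le2d\exp\big(-x^2/(2v+2ax/3)\big)$.

**Proposition 4** (A. A. Markov). A complex polynomial $W$ of degree at most $k$ satisfies $\max_{[-1,1]}|W'|\le k^2\max_{[-1,1]}|W|$.

### A.1 Proof of Theorem 1

Here "with high probability" means that the failure probability is $e^{-c\Lambda}$ times a fixed polynomial in $\Lambda$ and the parameters. All such events hold together with probability $0.99$. By Bernstein's inequality for weighted $\chi^2$ variables, $\hat\tau_j$ is within a factor $2$ of $\operatorname{tr}(H^{-1}A_j)$ with high probability.

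**Lemma 1.** Let $P=P_0+\sum_jB_j\succ0$, with all terms positive semidefinite, and let $\sqrt\varepsilon/10\le\delta\le1/2$. Let $\hat B_j$ be independent sketches of $B_j$, of polynomially bounded sizes $k_j\ge\max\{1,\Lambda^3\delta^{-2}\operatorname{tr}(P^{-1}B_j)\}$. With high probability, $P_0+\sum\hat B_j$ lies between $(1-\delta/2)P$ and $(1+\delta/2)P$.

*Proof:* We may assume $P=I$. Each summand is $zz^\top/k_j$ with $z\sim\mathcal N(0,B_j)$. Replace it by zero if $\|z\|^2>\Lambda\operatorname{tr}B_j$, an event of probability at most $e^{-c\Lambda}$. By Cauchy–Schwarz, this lowers its mean by at most $\sqrt3e^{-c\Lambda/2}B_j/k_j$. The truncated summands have norm at most $\delta^2/\Lambda^2$, and their second moments sum to at most $(\delta^2/\Lambda^2)I$. Apply Proposition 3. ■

*First stage.* We claim that line 2 of Algorithm 1 maintains
$$\tfrac12(\bar A+\lambda I)\preceq H\preceq\tfrac32(\bar A+\lambda I).$$
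This holds initially. In each call to Aggregate, the target matrix is $P=\bar A+\lambda I$ with the new $\lambda$, or $P=\bar A$ in line 3. In both cases the current $H$ satisfies $\frac12P\preceq H\preceq3P$. Thus Lemma 1 applies with $B_j=A_j/m$, where matrices uploaded in full are included in $P_0$.

The claim follows, and the final $H$ lies between $(1-\sqrt\varepsilon/10)\bar A$ and $(1+\sqrt\varepsilon/10)\bar A$. In every call, $\frac1m\sum\hat\tau_j\le4d$ by (3). The stage therefore costs $\tilde O(md+d^2\min\{m,1/\varepsilon\})$.

*Second stage.* Apply Lemma 1 with $P_0=H$, $B_1=tA_i/s_i$ and $\delta=1/2$. This is allowed because $\operatorname{tr}(H^{-1}B_1)\le2\sqrt{s_i}$. It gives
$$Q\preceq\tilde M:=H+tA_i\preceq3s_iQ.$$
Along an eigenvector of $Q^{-1}\tilde M$ with eigenvalue $x\in[1,3s_i]$, the error obeys $e_{k+1}=(1+\varrho^2-\alpha x)e_k-\varrho^2e_{k-1}$. Both characteristic roots have modulus $\varrho$, so $|e_k|\le(2k+1)\varrho^k|e_0|$.

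Hence the output approximates $\tilde M^{-1}\tilde b_i$ to relative error $\sqrt\varepsilon/10$ in the $\tilde M$-norm. The bounds on $H$ also give $\|\tilde M^{-1}\tilde b_i-w_i^\star\|_{M_i}\le\frac{\sqrt\varepsilon}9\|w_i^\star\|_{M_i}$. Together these imply (2). The stage costs $\tilde O(d\sum_i\sqrt{s_i})$, and concavity with (3) yields
$$\sum_i\sqrt{s_i}=\sum_i(1+t\hat\tau_i)^{1/3}\le m(1+4td)^{1/3}.$$

*Rounding.* All inverted matrices have eigenvalues that are polynomially bounded above and below, and the right-hand side is normalized. An error injected into the recursion is amplified by at most $(k+1)\varrho^k$ after $k$ steps. With $O(\Lambda)$ bits per number, rounding errors are therefore below any prescribed inverse polynomial. They are absorbed by the slack in Lemma 1, in the sketch sizes and in (2). Finally, the server aborts if the stated budget is exceeded, which makes the cost bound hold in the worst case. ■

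### A.2 Proof of Theorem 2

We first deduce from Theorem 4 that a short protocol cannot certify that $R^\top S$ is far from singular. We then give such a problem to each of $\Omega(m)$ users.

**The two-party problem.** Use the notation of Theorem 4, and put
$$N=r^2\log n,\qquad\eta=n^{-210},\qquad G=X/\eta,\qquad G^\circ=R^\top S/\eta .$$
Then $\|G-G^\circ\|\le n^{-9}$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^{r\times r}$, and let $U_0$ be the rectangle $\{\|R\|,\|S\|\le6\sqrt n\}$. Let $\nu$ be the law of $(R,S,E_1,E_2)$ reweighted in proportion to $\varphi(G)\,\mathbf 1\{\|G\|\le9\sqrt r\}\,\mathbf 1_{U_0}$. Define
$$\mathcal G=\{K:\|K\|\le3\sqrt r,\ \|K^{-1}\|_F^2\le10^4r\},\qquad\mathcal H=\{K:\|K\|\le9\sqrt r,\ \sigma_{\min}(K)\le10^{-5}/\sqrt r\}.$$

**Lemma 2.** Let $n\ge C$, $r\ge C\log n$ and $n\ge Cr^2\log^2n$. Then $\nu(G\in\mathcal G)\ge1/4$. There is also an absolute constant $c_0\in(0,1)$ such that, if $B\le cnr/\log n$, every disjoint union $U$ of at most $2^B$ rectangles satisfies
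$$\nu(U,\ G\in\mathcal H)\ge c_0\,\nu(U,\ G\in\mathcal G)-1/n.$$

*Proof:* *The total density is nearly constant.* The matrix $W=S^\top S$ is Wishart with $2n$ degrees of freedom. The density of $R^\top S$ at $K$ is
$$(2\pi)^{-r^2/2}\,\mathbb E\big[(\det W)^{-r/2}e^{-\operatorname{tr}(KW^{-1}K^\top)/2}\big].$$
Its maximum $p^*$ is attained at $0$, and $p^*\ge e^{-O(N)}$. Tilting by $(\det W)^{-r/2}$ gives the Wishart law with $2n-r$ degrees of freedom, under which $\mathbb EW^{-1}=I/(2n-2r-1)$. So the density is at least $p^*(1-\|K\|_F^2)$.

The density of $E_1$ is at most $e^{O(N)}$, so the complement of $U_0$ contributes at most $e^{O(N)-2n}$ to the density of $X$. Thus $p^*/2\le p_{U_0}(\eta K)\le p^*$ for $\|K\|\le9\sqrt r$. We may assume $U\subseteq U_0$. For $\mathcal S\in\{\mathcal G,\mathcal H\}$ we then have
$$\nu(U,\ G\in\mathcal S)=\frac1{I_0}\int_{\mathcal S}\varphi(K)\,p_U(\eta K)\,dK,\qquad p^*/4\le I_0\le p^*.\tag{5}$$

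*The mass of $\mathcal G$.* Let $K$ be a standard Gaussian matrix and $g$ an independent standard Gaussian vector. The norm of a column of $K^{-1}$ is the reciprocal of the distance from one row of $K$ to the span of the others. By rotation invariance, $\|K^{-1}g\|$ therefore has the law of $\|g\|/|g_0|$, where $g_0\sim\mathcal N(0,1)$ is independent of $g$. It follows that $\Pr[\|K^{-1}g\|^2\ge5000r]\le0.012$.

Proposition 2 now gives $\Pr[\|K^{-1}\|_F^2>10^4r]\le0.15$. With Proposition 1, this shows $\Pr[K\in\mathcal G]\ge1/2$. The first claim follows from (5) with $U=U_0$.

*Resampling.* Apply Theorem 4. The hypotheses ensure $\dim Z,\dim Y\le r/4$ for each $\omega$. For a fresh standard Gaussian matrix $\Gamma$, put
$$K'=K+P_{Z^\perp}(\Gamma-K)P_{Y^\perp}.$$
We claim that $\Pr[K'\in\mathcal H]\ge2c_0$ for each fixed $K\in\mathcal G$.

Let $V=(Z+KY)^\perp$ and $q=\dim V\ge r/2$. Then $P_VK'=P_V\Gamma P_{Y^\perp}$, and this is independent of $P_{V^\perp}K'$. Condition on $P_{V^\perp}K'$ and choose a $q$-dimensional subspace of its kernel. Restricted to that subspace, $K'$ maps into $V$ and has the law of $\Gamma_qT$, where $\Gamma_q$ is a $q\times q$ standard Gaussian matrix and $T$ is fixed with $\|T\|\le1$.

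Since $\sigma_{\min}(\Gamma_qT)\le\sigma_{\min}(\Gamma_q)$, Proposition 1 gives $\sigma_{\min}(K')\le10^{-5}/\sqrt r$ with probability bounded below by a constant. Also $\|K'\|\le9\sqrt r$ except with probability $e^{-r/2}$. This proves the claim.

If $K$ is standard Gaussian, so is $K'$. When $K\in\mathcal G$ and $K'\in\mathcal H$, we have $\eta\|K'-K\|_*\le n^{-206}$, so (4) applies. Hence
$$\int_{\mathcal H}\varphi(K)p_\omega(\eta K)\,dK\ge\mathbb E\big[\mathbf 1_{\mathcal G}(K)\mathbf 1_{\mathcal H}(K')\,p_\omega(\eta K')\big]\ge c_0\int_{\mathcal G}\varphi(K)p_\omega(\eta K)\,dK-e_\omega .$$
Sum over $\omega$ and use (5). The total error is at most $e^{O(N)-cn/\log n}\le1/n$. ■

**The federated instance.** Set
$$n=\lfloor d/3\rfloor,\quad r=\lfloor c'\rho\rfloor,\quad L=\min\{\lfloor n/r\rfloor,\lfloor m/2\rfloor\},\quad q=\lfloor m/(2L)\rfloor,\quad\mu=10^9r,\quad\beta=36n\mu/\eta^2 .$$
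Choose the constant $c'$ small, and then the constant $C$ of Theorem 2 large. Then Lemma 2 applies, and
$$50\mu r\le tL.\tag{6}$$

Write $w=(u,x)$, with $u\in\mathbb R^{2n}$, and let $x_1,\dots,x_L\in\mathbb R^r$ be disjoint blocks of $x$. Draw $S^{(1)},\dots,S^{(L)}$ independently from the law of $S$ under $\nu$, and put $v=u-\sum_lS^{(l)}x_l$. Draw $\xi\in\{\pm1\}^r$ uniformly.

Assign $q$ users, called *testers*, to each block. There are between $m/4$ and $m/2$ testers. For each tester $j$ of block $l$, independently draw $R_j$ from the law of $R$ under $\nu$ given $S=S^{(l)}$, and set
$$w^\top A_jw=\frac{\mu}{t\eta^2}\Big\|R_j^\top\Big(u-\sum_{l'\ne l}S^{(l')}x_{l'}\Big)\Big\|^2=\frac\mu t\big\|R_j^\top v/\eta+G_j^\circ x_l\big\|^2,\qquad b_j^\top w=\xi^\top x_l .\tag{7}$$
Here $G_j^\circ=R_j^\top S^{(l)}/\eta$ has norm at most $10\sqrt r$. The first expression shows that $A_j$ can be formed without knowing $S^{(l)}$.

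Every other user has $w^\top A_jw=2\beta\|v\|^2+2\|x\|^2$. Pair each tester with one of these users, who receives the opposite linear term. The rest receive $b_j=0$. Then $\bar b=0$ and
$$w^\top\bar Aw\ge\beta\|v\|^2+\|x\|^2.$$
Since $t\ge1/d$, Assumptions 1 and 2 hold with $\kappa=d^C$.

**What a tester learns.** Fix a tester $i$ of block $l$. Suppose $(R_i,S^{(l)})=(R,S)$ for a sample from $\nu$, and let $\Delta=b_i^\top M_i^{-1}b_i$. If $w_i$ satisfies (2), Cauchy–Schwarz gives
$$|b_i^\top w_i/t-\Delta|\le\Delta/\sqrt2 .$$
Say that the tester *raises an alarm* if $b_i^\top w_i/t\ge1/32$.

Suppose $G\in\mathcal H$. Let $y$ be a unit vector minimizing $\|G^\circ y\|$. Take $w$ with $v=0$, $x_l=y$, and the rest of $x$ equal to zero. By (6),
$$w^\top M_iw\le2+\frac qm\cdot\frac\mu t\cdot100r+\mu\|G^\circ y\|^2\le4 .$$
So $\Delta\ge(\xi^\top y)^2/4$, which is at least $1/8$ with probability at least $1/12$. An alarm is raised with probability at least $0.99/12>0.08$.

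Suppose $G\in\mathcal G$. By the choice of $\beta$, every $w$ satisfies
$$w^\top M_iw\ge\beta\|v\|^2+\mu\|R^\top v/\eta+G^\circ x_l\|^2\ge\tfrac\mu2\|G^\circ x_l\|^2 .$$
So $\Delta\le\frac2\mu\|(G^\circ)^{-\top}\xi\|^2$, whose mean over $\xi$ is at most $4\cdot10^{-5}$. An alarm requires a protocol failure or $\Delta\ge1/64$. It has probability at most $0.02$.

**Simulation.** Alice holds $S$ and Bob holds $R$, drawn from $\nu$. They publicly choose a uniform tester $i$, say of block $l$, the vector $\xi$, and all $S^{(l')}$ with $l'\ne l$. Bob plays user $i$ with $R_i=R$, which is possible by (7). Alice sets $S^{(l)}=S$, samples the other $R_j$, and plays the server and all other users.

The law of the resulting instance does not depend on $i$. Hence an optimal protocol sends at most $4\,\mathrm{CC}/m$ bits between Alice and Bob in expectation.

They repeat the simulation a constant number of times with fresh randomness, and accept if fewer than $5\%$ of the runs raise an alarm. With enough repetitions, they accept with probability at least $1-c_0/20$ when $G\in\mathcal G$, and at most $c_0/20$ when $G\in\mathcal H$. They stop and reject after $B=O(1+\mathrm{CC}/m)$ bits, chosen so that this happens with probability at most $0.1$. Thus
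$$\Pr[\text{accept},\ G\in\mathcal G]\ge0.1,\qquad\Pr[\text{accept},\ G\in\mathcal H]\le c_0/20 .$$
For each fixed choice of randomness, the accepted inputs form a disjoint union of at most $2^B$ rectangles. Averaging Lemma 2 over the randomness gives a contradiction unless $B>cnr/\log n$. Therefore $\mathrm{CC}\ge c\,md\rho/\log d$. ■

### A.3 Proof of Theorem 3

*The term $md$.* Write $w=(x,u)\in\mathbb R\times\mathbb R^{d-1}$ and draw $z\in\{\pm1\}^{d-1}$ uniformly. Let $w^\top A_1w=x^2+100\|u-xz\|^2$. For $j\ge2$, let $A_j=0$ and $b_j=(-1)^je_1$. Choose $b_1$ so that $\bar b=0$.

For $j\ge2$ we have $w_j^\star=(-1)^jtm\,(1,z)$. After division by $(-1)^jtm$, an accurate output satisfies $(x-1)^2+100\|u-xz\|^2\le1/2$. This forces $\operatorname{sign}(u)=z$. By Fano's inequality, each of these $m-1$ links carries $\Omega(d)$ bits in expectation.

*The term $d^2\min\{m,1/\varepsilon\}$.* If $\varepsilon>c$, this term is $O(md)$. Otherwise put $p=\lfloor d/4\rfloor$ and $q=\min\{\lfloor m/2\rfloor,\lfloor c/\varepsilon\rfloor\}$. Draw $T_1,\dots,T_q$ independently and uniformly among the $p\times p$ sign matrices of norm at most $C_1\sqrt p$. For $j\le q$, set
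$$A_j=I+\frac1{2C_1\sqrt p}\begin{pmatrix}0&T_j&0\\T_j^\top&0&0\\0&0&0\end{pmatrix}.$$
All other users have $A_j=0$. Give $2p$ of them the linear terms $e_1,\dots,e_{2p}$, give user 1 the negative of their sum, and set all remaining linear terms to zero.

Now $\bar A=\frac qm(I+E)$ with $\|E\|\le1/2$. Accurate outputs of the $2p$ users determine $(I+E)^{-1}$ up to squared Frobenius error $C\varepsilon p$. Inversion is bi-Lipschitz on this range, so they determine $\sum_jT_j$ up to squared Frobenius error $C\varepsilon q^2p^2$.

Fix the randomness so that the protocol is correct with probability at least $0.99$ over the input. The outputs of these $2p$ users are then functions of the transcript. Given the transcript, the $T_j$ remain independent, because the inputs producing a transcript form a product set.

Let $(T_j')$ be a conditionally independent copy of $(T_j)$. With probability at least $0.98$, we have $\|\sum(T_j-T_j')\|_F^2\le4C\varepsilon q^2p^2$. The differences are conditionally independent and symmetric. By Proposition 2, with probability at least $\frac1{12}-0.02>\frac1{20}$,
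$$\sum_j\|T_j-T_j'\|_F^2\le8C\varepsilon q^2p^2\le qp^2,$$
provided $c$ is small enough.

On this event the two inputs differ in at most a quarter of their $qp^2$ signs. By Hoeffding's inequality, each Hamming ball of that radius has probability at most $2^qe^{-qp^2/8}$. Summing over at most $2^{\mathrm{CC}}$ transcripts gives $\frac1{20}\le2^{\mathrm{CC}}2^qe^{-qp^2/8}$. Hence $\mathrm{CC}\ge cqd^2$.

*Broadcast.* Take $q=1$ and condition on the broadcast string in place of the transcript. It determines the relevant outputs, and conditional independence is vacuous for $q=1$. The same argument bounds its length from below by $cd^2$. ■

### A.4 Proof of Theorem 4

We cut each rectangle into pieces that are spread out, at every scale, outside a few directions. On each piece, the density of $X$ is a mixture of convolutions of two nonnegative functions with almost no high frequencies in the remaining directions. A polynomial inequality then gives (4). We begin with two elementary lemmas.

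**Lemma 3.** Complex polynomials $P,Q$ of degree at most $n$ satisfy $|P'(0)Q(0)|\le512n^5\int_{-1}^1|PQ|$.

*Proof:* We may assume $PQ\ne0$. Write $P'Q=\sum_zW_z$, where $z$ runs over the roots of $P$ with multiplicity and $W_z(x)=P(x)Q(x)/(x-z)$. Let $a=\max_{[-1,1]}|W_z|$. By Proposition 4, $|W_z|\ge a/2$ on a subinterval of length $\ell=1/(8n^2)$. The integral of $|x-z|$ over that interval is at least $\ell^2/4$. So $\int|PQ|\ge a/(512n^4)$. Sum over the roots. ■

**Lemma 4.** Let $U_1,V_1,\dots,U_j,V_j$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\rho_1,\dots,\rho_j>0$. Let $\alpha(U),\beta(V)$ be complex sequences with $\ell^2$-norms at most $a$ and $b$. Then
$$\Big|\mathbb E\Big[e^{\mathrm i\sum_l\rho_l\langle U_l,V_l\rangle}\sum_k\alpha_k(U)\beta_k(V)\Big]\Big|\le ab\prod_l\rho_l^{-n/2}.$$

*Proof:* By Plancherel's theorem, the kernel $e^{\mathrm i\rho xy}$ has norm $\sqrt{2\pi/\rho}$ on $L^2(\mathbb R)$. The Gaussian density is at most $(2\pi)^{-1/2}$, so the kernel has norm at most $\rho^{-1/2}$ on Gaussian $L^2$. Take tensor products over coordinates and apply Cauchy–Schwarz in $k$. ■

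Put $N=r^2\log n$ and $J=\lceil222\log_2n\rceil$. Fix an $n^{-230}$-net of the unit sphere of $\mathbb R^r$, of size $e^{O(r\log n)}$. Let $\mathcal Z$ be the family of subspaces spanned by net vectors, including $\{0\}$. Then $|\mathcal Z|\le e^{O(N)}$. All constants in $O(N)$ are absolute, and the constant $C$ of the theorem is chosen last.

**Step 1: the pieces.** Split $R$ into halves $R_1,R_2\in\mathbb R^{n\times r}$, and likewise $S$. Thus $R^\top S=R_1^\top S_1+R_2^\top S_2$. Let $R'$ be an independent copy of $R$. For $h\in\{1,2\}$ and $1\le s\le J$, define
$$\bar R_{h,s}=\sqrt{1-2^{-s}}\,R_h-2^{-s/2}R_h',\qquad\tilde R_{h,s}=2^{-s/2}R_h+\sqrt{1-2^{-s}}\,R_h' .$$
For fixed $h,s$ these are independent standard Gaussian matrices, and
$$R_h=\sqrt{1-2^{-s}}\,\bar R_{h,s}+2^{-s/2}\tilde R_{h,s}.\tag{8}$$
Let $\mathcal B(h,s,Z)$ be the $\sigma$-field generated by $R_{3-h}$, $\bar R_{h,s}$ and $\tilde R_{h,s}P_Z$. Define $S'$, $\bar S_{h,s}$, $\tilde S_{h,s}$ and $\mathcal A(h,s,Y)$ in the same way.

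Discard the rectangles of probability below $2^{-B}e^{-n}$. Their total probability is at most $e^{-n}$. Consider a remaining rectangle, with indicator $f(R)g(S)$, and set
$$f_{h,s,Z}=\mathbb E[f\mid\mathcal B(h,s,Z)],\qquad\zeta=e^{-n/(2J)}.$$
Call a point $(R,R')$ with $f=1$ *regular* if, for all $h,s$ and all $Z\subseteq Z'$ in $\mathcal Z$,
$$\|R_h\|,\ \|\tilde R_{h,s}\|\le4\sqrt n,\qquad f_{h,s,\{0\}}\ge\zeta\,\mathbb Ef,\qquad f_{h,s,Z'}\ge\zeta f_{h,s,Z}.$$
Define regular points $(S,S')$ likewise, and discard all irregular points.

Conditioning on $\mathcal B(h,s,Z')$ shows that $\mathbb E[f\,\mathbf 1\{f_{h,s,Z'}<\zeta f_{h,s,Z}\}]\le\zeta\,\mathbb Ef$. The middle condition is handled in the same way. The norm conditions do not depend on the rectangle, and fail with probability $O(J)e^{-2n}$. The rectangles are disjoint, so $\sum\mathbb Ef\,\mathbb Eg\le1$.

Hence the total discarded probability is at most $e^{O(N)}\zeta$. Let $p_0$ be the density of $X$ on the discarded part. Since $E_1$ is independent and has density at most $e^{O(N)}$, we get $\sup p_0\le e^{O(N)}\zeta$.

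Label each regular point by a minimizer over $Z\in\mathcal Z$ of
$$\Phi(Z)=n\dim Z+\sum_{h,s}\log(1/f_{h,s,Z}),$$
breaking ties in a fixed order. Comparison with $Z=\{0\}$ gives $\dim Z\le2J(B/n+1)+1$, as required. Let $f_Z$ be the indicator of the regular points with label $Z$.

Suppose $Z'\supset Z$ lies in $\mathcal Z$ and $\dim Z'=\dim Z+j$ with $j\ge1$. Where $f_Z=1$, minimality gives $\sum_{h,s}\log(f_{h,s,Z'}/f_{h,s,Z})\le nj$. Each of the $2J$ terms is at least $-n/(2J)$, so each is at most $2nj$. The event $\{f_{h,s,Z'}\le e^{2nj}f_{h,s,Z}\}$ belongs to $\mathcal B(h,s,Z')$. Consequently,
$$\mathbb E[f_Z\mid\mathcal B(h,s,Z')]\le e^{2nj}f_{h,s,Z}\qquad\text{for all }h,s.\tag{9}$$

Define $g_Y$ in the same way. A piece $\omega$ consists of a rectangle and a pair of labels $Z,Y$. Let $p_\omega$ be the density of $X$ on the event $f_Zg_Y=1$.

**Step 2: high frequencies are negligible.** Fix a piece. For $\Xi\in\mathbb R^{r\times r}$, write $\Xi_0=P_{Z^\perp}\Xi P_{Y^\perp}$.

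**Lemma 5.** Let $n^{200}\le\|\Xi_0\|\le n^{222}$, $h\in\{1,2\}$, and $|\theta(R_1,S_2)|\le1$. Then
$$\big|\mathbb E\big[f_Z\,g_Y\,\theta\,e^{\mathrm i\langle\Xi,R_h^\top S_h\rangle}\big]\big|\le e^{-n}\,\mathbb Ef\,\mathbb Eg .$$

*Proof:* *Choice of scale.* Let $\Xi_0=\sum_l\sigma_lz_ly_l^\top$ be a singular value decomposition, with $\sigma_1\ge\sigma_2\ge\cdots$. Put $\psi(s)=\sum_l\min\{1,2^{-s}\sigma_l\}$. This function is nonincreasing, is at most $r$, and is at least $1$ at $s_0=\lfloor\log_2\sigma_1\rfloor$.

So some $s=s_0-200k$, with $1\le k\le1+\log_2r$, satisfies $\psi(s)\le2\psi(s+200)$. This $s$ lies in $[1,J]$. Write $\psi=\psi(s)$ and $\rho_l=2^{-s}\sigma_l$. Let $j$ be the number of $l$ with $\rho_l\ge1$, so that $1\le j\le\psi$.

For $x>0$ we have $\sum_{k\ge1}\min\{1,2^{-k}x\}\le\max\{0,\log_2x\}+2\min\{1,x\}$. Hence
$$100\psi\le\sum_{k=1}^{200}\psi(s+k)\le\sum_{l\le j}\log_2\rho_l+2\psi,\qquad\text{which gives}\qquad\prod_{l\le j}\rho_l^{-n/2}\le e^{-33n\psi}.\tag{10}$$

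*Passing to the net.* Let $Z'$ be spanned by $Z$ and net approximations of $z_1,\dots,z_j$. Then $Z'\cap Z^\perp$ has an orthonormal basis $z_1',\dots,z_j'$ with $\|z_l'-z_l\|=O(\sqrt r\,n^{-230})$. Construct $Y'$ and $y_l'$ likewise. We obtain
$$2^{-s}\Xi_0=\sum_{l\le j}\rho_lz_l'y_l'^\top+\Omega,\qquad\|\Omega\|_*\le1+\sum_{l>j}\rho_l\le\psi .$$

*Separating the two sides.* Abbreviate $\tilde R=\tilde R_{h,s}$ and $\tilde S=\tilde S_{h,s}$. Condition on $\mathcal B(h,s,Z)$ and $\mathcal A(h,s,Y)$. The two sides $(R,R')$ and $(S,S')$ remain independent. The factor $\theta$ now depends on only one side, because one of $R_1,S_2$ is fixed.

By (8), the phase $\langle\Xi,R_h^\top S_h\rangle$ is a sum of terms that each depend on one side, plus
$$\sum_{l\le j}\rho_l\langle U_l,V_l\rangle+\langle\Omega,\tilde R^\top\tilde S\rangle,\qquad U_l=\tilde Rz_l',\quad V_l=\tilde Sy_l' .$$
Under the conditioning, the $U_l,V_l$ are independent standard Gaussian vectors.

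Factor $\Omega=\Omega_1\Omega_2^\top$ with $\|\Omega_1\|_F^2=\|\Omega_2\|_F^2=\|\Omega\|_*$. Then $\langle\Omega,\tilde R^\top\tilde S\rangle=\langle a,b\rangle$, where $a=\tilde R\Omega_1$ and $b=\tilde S\Omega_2$. At regular points, $\|a\|_F^2,\|b\|_F^2\le16n\psi$. The exponential series expresses $e^{\mathrm i\langle a,b\rangle}$ as the bilinear pairing of the sequences
$$\big((\mathrm ia)^{\otimes k}/\sqrt{k!}\big)_{k\ge0}\qquad\text{and}\qquad\big(b^{\otimes k}/\sqrt{k!}\big)_{k\ge0}.$$
At regular points, each has norm at most $e^{8n\psi}$.

Multiply the first sequence by $f_Z$ and the other factors that depend on $(R,R')$, and take its conditional mean given $U_1,\dots,U_j$. By (9), the result has norm at most $e^{8n\psi+2nj}f_{h,s,Z}$. Treat the second sequence in the same way. Lemma 4 and (10) bound the modulus of the conditional expectation by
$$e^{16n\psi+4nj-33n\psi}f_{h,s,Z}\,g_{h,s,Y}\le e^{-n}f_{h,s,Z}\,g_{h,s,Y}.$$
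Taking expectations proves the lemma. ■

**Step 3: a mixture of convolutions.** Condition on $W=(R_1,S_2)$. Let $u$ be the conditional density of $R_2^\top S_2+E_2$ on the event $f_Z=1$. Let $v$ be the conditional density of $R_1^\top S_1+E_1$ on the event $g_Y=1$. Both are unnormalized, so $\|u\|_1=\mathbb E[f_Z\mid W]$ and $\|v\|_1=\mathbb E[g_Y\mid W]$.

Given $W$, the first involves only $(R_2,R',E_2)$ and the second only $(S_1,S',E_1)$. Therefore
$$p_\omega=\mathbb E_W[u*v].$$

The characteristic function of the noise is $\chi(\Xi)=\prod_{a,b}\operatorname{sinc}(n^{-221}\Xi_{ab})^n$. The integral of $(1+\|\Xi\|_F)|\chi|$ is at most $e^{O(N)}$. Over the region $\|\Xi\|>n^{222}$ it is at most $e^{O(N)}3^{-n}$, since some entry of $\Xi$ there exceeds $3n^{221}$ in magnitude. Also $|\hat u|\le\|u\|_1|\chi|$. Define
$$\delta_u=\int_{\|\Xi_0\|\ge n^{200}}(1+\|\Xi\|_F)|\hat u(\Xi)|\,d\Xi+\frac1{n!}\int|\hat u(\Xi)|\,d\Xi,$$
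and define $\delta_v$ similarly.

By conditional independence, for each $\Xi$ there is a unimodular $\theta(W)$ such that
$$\mathbb E_W\big[\|v\|_1|\hat u(\Xi)|\big]=|\chi(\Xi)|\;\mathbb E\big[f_Z\,g_Y\,\theta\,e^{\mathrm i\langle\Xi,R_2^\top S_2\rangle}\big].$$
The analogous identity holds for $\hat v$, with $h=1$. Lemma 5 and the bounds on $\chi$ give
$$\mathbb E_W[\delta]\le e^{O(N)-n}\,\mathbb Ef\,\mathbb Eg,\qquad\text{where }\delta=\|v\|_1\delta_u+\|u\|_1\delta_v .\tag{11}$$

**Step 4: slow variation.** Let $D=P_{Z^\perp}DP_{Y^\perp}$ with $\|D\|_*\le n^{-200}$. Then $|\langle\Xi,D\rangle|\le1$ whenever $\|\Xi_0\|\le n^{200}$. Fix matrices $K,K_1$, and for $x\in[-1,1]$ put
$$u_*(x)=u(K_1+xD),\qquad v_*(x)=v(K-K_1-xD).$$

Apply Fourier inversion, and expand the low-frequency exponentials to order $n$ in $x$. This gives a polynomial $P$ of degree at most $n$ with $|u_*-P|\le\delta_u$ and $|u_*'-P'|\le\delta_u$ on $[-1,1]$. It gives a corresponding polynomial $Q$ for $v_*$. Each of $|u_*|$, $|u_*'|$ and $\delta_u$ is at most $e^{O(N)}\|u\|_1$, and similarly for $v$. Since $u,v\ge0$, Lemma 3 yields
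$$|u_*'(0)\,v_*(0)|\le512n^5\int_{-1}^1u_*(x)v_*(x)\,dx+e^{O(N)}\delta .$$

Unless $v$ vanishes identically, regularity confines the support of $u$ to the cube $[-17n,17n]^{r\times r}$, which has volume $e^{O(N)}$. Integrate the last inequality over $K_1$ in this cube. For each $x$, the integral of $u_*(x)v_*(x)$ over $K_1$ is at most $(u*v)(K)$. Hence the derivative in direction $D$ satisfies
$$|\partial_D(u*v)(K)|\le1024n^5\,(u*v)(K)+e^{O(N)}\delta .$$

Averaging over $W$ and using (11), we obtain
$$|\partial_Dp_\omega|\le1024n^5p_\omega+e_\omega,\qquad e_\omega=e^{O(N)-n}\,\mathbb Ef\,\mathbb Eg .$$
Grönwall's inequality gives $p_\omega(K+n^{-6}D)\ge e^{-1024/n}p_\omega(K)-e_\omega$, which implies (4).

Finally, each rectangle has at most $|\mathcal Z|^2=e^{O(N)}$ pieces. Therefore
$$\sup p_0+\sum_\omega e_\omega\le e^{O(N)-n/(2J)}\le\exp(-cn/\log n)$$
when $n\ge Cr^2\log^2n$ and $C$ is large enough. ■
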